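\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{A\hspace{-1.4mm}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\BI}{\mathbb{I}}
\newcommand{\CA}{\mathcal{A}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\CK}{\mathcal{K}}
\newcommand{\hmu}{\widehat{\mu}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\range}{range}
\allowdisplaybreaks

\title{\Large\textsc{The Price of Data-Driven Mean Estimation for Heavy-Tailed Distributions in General Norms}}
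\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On the line and in Euclidean space, the mean of a distribution with finite variance can be estimated with Gaussian accuracy without knowing any moment parameter. We determine what such data-driven estimation costs in an arbitrary norm. For covariance matrices of rank $r$, at fixed confidence, the best possible error exceeds the Gaussian one by a factor of exact order $(r/\log r)^{1/4}$ in the worst case over norms, however large the sample is. We find this factor, up to universal constants, for all ranks, all $\delta\le 1/4$ and all sample sizes $n\ge 20\log(1/\delta)$. It is attained by a median-of-means estimator that selects its number of blocks from the data. The matching lower bound is built from Reed--Solomon codes. For $n\gtrsim r+\log(1/\delta)$, the factor drops to a constant if the covariance is known or the distribution is symmetric. The same fourth-root factor governs the regret of choosing among correlated arms under full feedback.
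\end{abstract}

\section{Introduction}

This paper asks how much is lost by not knowing the moments of a {\em heavy-tailed} distribution. Mean estimates are the building blocks of confidence bounds and of sequential decision rules, and the moment parameters that tune them are rarely available. A method that does without them is called {\em data-driven}, or parameter-free.

Our starting point is the work of \citet{tamas}. They combined the {\em median-of-means} (MoM) estimator \citep{ny} with a symmetry assumption in order to remove the moment parameters from the bandit algorithms of \citet{bubeck}. Without some such assumption, unknown moments have a price both for bandits \citep{gen24,gen26} and for confidence intervals \citep{bs,hmn}. For {\em point estimation} the familiar picture is more favorable. On the line, the Gaussian rate is attained without knowing the variance \citep{dllo}, even with the sharp leading constant of \citet{catoni}; see \citet{lv}. The Gaussian rate is also attained in the Euclidean norm without knowing the covariance \citep{lm1}.

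Comparing many correlated options calls for other norms, because one must then control the largest error over a given family of linear functionals. We show that in this generality being data-driven has a polynomial price, we compute that price, and we show that symmetry removes it.

\subsection{Mean Estimation in General Norms}

Let $\|\cdot\|$ be a norm on $\RR^d$ with dual unit ball $T$, so that $\|x\|=\max_{v\in T}\ip vx$. We write $|\cdot|$ for the Euclidean norm. Let $P$ have mean $\mu$ and covariance $\Sigma$, let $G\sim N(0,\Sigma)$, and put
\[
\sigma(v)\doteq (v^\top\Sigma v)^{1/2},\qquad \sigma\doteq\max_{v\in T}\sigma(v),\qquad w\doteq\EE\|G\|.
\]
Note that $\sigma\le\sqrt{\pi/2}\,w$. Throughout, $\delta\in(0,1/4]$ and $L\doteq\log(1/\delta)$. Constants denoted by $C,C_1,\dots$, and those hidden in $\lesssim$ and $\asymp$, are universal.

For Gaussian data, the empirical mean of $n$ observations has, with probability $1-\delta$, error at most a constant times
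\begin{equation}\label{eq:bench}
\varepsilon_n(P,\delta)\doteq\frac{w+\sigma\sqrt L}{\sqrt n},
\end{equation}
and this order cannot be improved \citep{dl}. \citet{lm2} asked whether \eqref{eq:bench} can be attained in every norm when only the existence of $\Sigma$ is assumed. They proved such a bound with $w$ increased by the Rademacher average
\begin{equation}\label{eq:rad}
\EE\Big\|\frac1{\sqrt n}\sum_{i=1}^n\alpha_i(X_i-\mu)\Big\|,
\end{equation}
where the $\alpha_i$ are independent random signs. \citet{bm} obtained uniform mean estimates governed by the Gaussian width alone, but their procedure must be given the $L_2$ distances of the class, up to constants. \citet{aden} recently studied $\ell_p$ norms and found phase transitions there. We claim no priority for the bare fact that \eqref{eq:bench} can fail for some norm. Our concern is the exact size of the failure and its cause. A different barrier, specific to affine-equivariant estimators, was found by \citet{cc}.

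\subsection{Data-Driven Estimators}

Define the {\em price} $\CA(n,r,\delta)$ as the infimum of the numbers $a$ with the following property. For every $d$ and every norm on $\RR^d$ there is an estimator $\hmu$ such that
\[
\PP\big(\|\hmu-\mu\|>a\,\varepsilon_n(P,\delta)\big)\le\delta
\]
for all $P$ whose covariance has rank at most $r$. The estimator may be randomized and may depend on the norm and on $n,r,\delta$. It may not depend on $\Sigma$. Let
\[
\varphi(x)\doteq\frac{e+x}{\log(e+x)},\qquad x\ge0.
\]
Our main result, Theorem~\ref{thm:main}, states that whenever $n\ge20L$,
\begin{equation}\label{eq:main}
\CA(n,r,\delta)\;\asymp\;\varphi\Big(\frac rL\Big)^{1/4}+\varphi\Big(\frac rn\Big)^{1/2}.
\end{equation}
The first term does not decrease with $n$. Hence no condition on the sample size makes \eqref{eq:bench} attainable in all norms, and prior information on the covariance cannot simply be dropped from the approach of \citet{bm}. On the positive side, the guarantee based on \eqref{eq:rad} can lose a factor $(r/\log r)^{1/2}$ at every sample size. At fixed confidence and for $n\ge\sqrt r$, formula \eqref{eq:main} reduces that loss to its square root.

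\section{Median-of-Means Type Estimators}

In this section we construct an estimator that attains \eqref{eq:main}. We assume the following.
\begin{assumption}\label{a:iid}
{\em The sample $X_1,\dots,X_n$ is drawn independently from $P$.}
\end{assumption}
\begin{assumption}\label{a:cov}
{\em $P$ has mean $\mu$ and a finite covariance matrix $\Sigma$ of rank $r\ge1$.}
\end{assumption}
We use three elementary properties of $\varphi$. It is increasing, it satisfies $\varphi(ax)\le a\varphi(x)$ for $a\ge1$, and
\begin{equation}\label{eq:phi}
\varphi\big(x/\sqrt{\varphi(x)}\,\big)\asymp\sqrt{\varphi(x)}.
\end{equation}
Indeed, both sides of \eqref{eq:phi} are of order one for bounded $x$, and of order $\sqrt{x/\log x}$ for large $x$.

\subsection{Deleting Points from the Empirical Mean}

Consider the supremum norm on $\RR^r$. Let $X$ be zero with probability $1-1/n$, and otherwise uniform on the vectors $\pm\sqrt{nr}\,e_i$. Then $\Sigma=I$ and $w\le\sqrt{2\log(2r)}$. With probability at least $1/e$ exactly one observation is nonzero, so \eqref{eq:rad} is at least $\sqrt r/e$. The excess over $w$ is caused here by a single observation. The next lemma quantifies, for every distribution and every norm, what is gained by deleting a few observations.

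\begin{lemma}\label{lem:del}
Assume A\ref{a:iid} and A\ref{a:cov}, and let $u>0$. There are functions $\chi_1,\dots,\chi_n$ of the sample, with values in $\{0,1\}$, such that $\EE\sum_i(1-\chi_i)\le2r/u$ and, for all fixed signs $s_1,\dots,s_n$,
\[
\EE\Big\|\frac1{\sqrt n}\sum_{i=1}^ns_i\chi_i(X_i-\mu)\Big\|\le Cw\sqrt{\varphi(u)}+\sigma\sqrt{2r/u}.
\]
\end{lemma}

The deletion rule depends on $\mu$ and $\Sigma$, and it is used only in the analysis. All proofs are given in the supplementary material.

\subsection{Uniform Median-of-Means}

For an integer $1\le k\le n$, form $k$ disjoint blocks of $\lfloor n/k\rfloor$ observations, with averages $\bar X_1,\dots,\bar X_k$. Let $m_k(v)$ be the $\lceil k/2\rceil$-th smallest of the numbers $\ip v{\bar X_j}$. For a fixed $v\in\RR^d$ and $\lambda\ge1$, the classical bound is
\begin{equation}\label{eq:one}
\PP\big(|m_k(v)-\ip v\mu|>6\lambda\sigma(v)\sqrt{k/n}\,\big)\le(2\lambda)^{-k}.
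\end{equation}
Indeed, by Chebyshev's inequality each block deviates this much with probability at most $(4\lambda)^{-2}$, and at least $k/2$ blocks must do so. Since a median tolerates a small fraction of altered blocks, Lemma~\ref{lem:del} leads to a uniform version.

\begin{theorem}\label{thm:unif}
Assume A\ref{a:iid} and A\ref{a:cov}. For $1\le k\le n$ and $\lambda\ge1$,
\[
\PP\bigg(\max_{v\in T}|m_k(v)-\ip v\mu|>C\lambda\,\frac{\sigma\sqrt k+w\sqrt{\varphi(r/k)}}{\sqrt n}\bigg)\le e^{-k/2}\lambda^{-k/4}.
\]
\end{theorem}

The usual choice is $k\asymp L$. Theorem~\ref{thm:unif} shows that more blocks can help: they increase the first term but decrease the second.

\subsection{Data-Driven Number of Blocks}

The best $k$ depends on $\sigma$, $w$ and $r$, all of which are unknown. Algorithm~\ref{alg:mom} measures the stochastic error by comparing two halves of the sample. It then selects $k$ by a rule in the style of \citet{gl}. Here and below, minimizers and maximizers are chosen measurably.

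\begin{algorithm}[t]
\caption{Data-Driven MoM Estimator}\label{alg:mom}
\textbf{Inputs:} a sample of size $n\ge20L$, the norm, the confidence parameter $\delta$
\begin{algorithmic}[1]
\STATE Split the sample into two halves of size $n'=\lfloor n/2\rfloor$.
\STATE Let $\CK=\{2^j\lceil8L\rceil: j=0,1,\dots\}\cap[1,n']$. For $k\in\CK$, let $m_k$ and $m_k'$ be the MoM functions of the two halves.
\STATE For $k\in\CK$, let $D_k=\max_{v\in T}|m_k(v)-m_k'(v)|$, and let $\hmu_k$ minimize $\max_{v\in T}|m_k(v)-\ip va|$ over $a\in\RR^d$.
\STATE Return $\hmu=\hmu_{\hat k}$, where $\hat k\in\CK$ minimizes
\[
J(k)=2D_k+\max_{j\in\CK,\ j\le k}\big(\|\hmu_k-\hmu_j\|-2D_j\big)_+.
\]
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:adapt}
Assume A\ref{a:iid}, A\ref{a:cov} and $n\ge20L$. For every $\lambda\ge1$, the output of Algorithm~\ref{alg:mom} satisfies $\PP(\|\hmu-\mu\|>C\lambda B_n)\le\delta/\lambda^2$, where
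\begin{equation}\label{eq:B}
B_n\doteq\min_{L\le k\le n}\frac{\sigma\sqrt k+w\sqrt{\varphi(r/k)}}{\sqrt n}
\lesssim\Big(\varphi(r/L)^{1/4}+\varphi(r/n)^{1/2}\Big)\,\varepsilon_n(P,\delta).
\end{equation}
\end{theorem}

\section{The Price of an Unknown Covariance}

\subsection{Matching Lower Bounds}

Algorithm~\ref{alg:mom} is not told the rank. Nevertheless, no estimator has a better worst-case guarantee, even if it knows the rank.

\begin{theorem}\label{thm:main}
For all $r\ge1$, $\delta\in(0,1/4]$ and $n\ge20\log(1/\delta)$,
\[
\CA(n,r,\delta)\asymp\varphi\Big(\frac r{\log(1/\delta)}\Big)^{1/4}+\varphi\Big(\frac rn\Big)^{1/2}.
\]
\end{theorem}

In the lower bound, the unknown parameter is a polynomial of degree less than $k$ over a finite field. An observation occasionally reveals a random point of its graph, and the norm measures the mass that a vector puts on such graphs. As in the secret sharing scheme of \citet{shamir}, fewer than $k$ points do not determine the polynomial. On the other hand, two graphs share fewer than $k$ points, which keeps the Gaussian width small.

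This construction uses dimension at most $2r^2$. A code over a smaller alphabet gives a better bound in terms of the dimension.

\begin{corollary}\label{cor:dim}
For all sufficiently large $d$ there is a norm on $\RR^d$ with the following property. For every $n\ge d^{1/3}$ and every estimator, there is a finitely supported $P$ such that
\[
\PP\bigg(\|\hmu-\mu\|\ge\frac{d^{1/6}}{C\log d}\;\varepsilon_n(P,1/4)\bigg)\ge\frac38.
\]
\end{corollary}

The norm is the same for all $n$. The distribution depends on $n$, as the central limit theorem requires.

\subsection{Known Covariance and Symmetric Distributions}

The first term of \eqref{eq:main} is due to the missing information, not to heavy tails as such. It also disappears under the multivariate form of the assumption used by \citet{tamas}.
\begin{assumption}\label{a:sym}
{\em $X_1-\mu$ and $\mu-X_1$ have the same distribution.}
\end{assumption}

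\begin{theorem}\label{thm:side}
Assume A\ref{a:iid}, A\ref{a:cov} and $n\ge C_0(r+L)$ for a large enough universal $C_0$.
\begin{enumerate}
\item[(a)] There is an estimator, depending on $\Sigma$, the norm and $\delta$, such that $\|\hmu-\mu\|\le C\varepsilon_n(P,\delta)$ with probability at least $1-\delta$.
\item[(b)] There are an estimator $\hmu$ and a radius $\widehat R$, depending only on the sample, the norm and $\delta$, such that under A\ref{a:sym},
\[
\PP\big(\|\hmu-\mu\|\le\widehat R\le C\varepsilon_n(P,\delta)\big)\ge1-\delta.
\]
\end{enumerate}
\end{theorem}

Part (a) is an adaptation of the chaining estimator of \citet{bm}, included for comparison. In part (b) the chain is learned from the data. Under symmetry, rare large values create no bias, so observable quantiles can replace the variances. For $d=1$, data-driven intervals under symmetry were given by \citet{dllo}.

\section{Median-of-Means Policy for Correlated Arms}

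Consider $K$ arms whose reward vectors $X_1,X_2,\ldots\in\RR^K$ satisfy A\ref{a:iid} and A\ref{a:cov}. In round $t$ the agent chooses an arm $I_t$, collects the corresponding coordinate of $X_t$, and then observes all of $X_t$. Let $\Delta_i=\max_j\mu_j-\mu_i$ and $\Delta_{\max}=\max_i\Delta_i$. The regret is $R_n=\EE\sum_{t\le n}\Delta_{I_t}$.

We use the supremum norm, so $w=\EE\max_i|G_i|$. For Gaussian rewards, choosing the largest empirical mean gives $R_n\le\Delta_{\max}+4w\sqrt n$, whatever $K$ and $r$ are. Algorithm~\ref{alg:policy} is the corresponding anytime, parameter-free rule for heavy tails.

\begin{algorithm}[t]
\caption{MoM Policy}\label{alg:policy}
\begin{algorithmic}[1]
\STATE In rounds $t\le28$, choose arm $1$.
\STATE In each later round, apply Algorithm~\ref{alg:mom} to $X_1,\dots,X_{t-1}$ with the supremum norm and $\delta=1/4$. Choose an arm with the largest estimated mean.
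\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:regret}
Under A\ref{a:iid} and A\ref{a:cov}, Algorithm~\ref{alg:policy} satisfies, for all $n\ge r$,
\[
R_n\le28\Delta_{\max}+C\varphi(r)^{1/4}\,w\sqrt n.
\]
Conversely, for every $r\ge6$ there is a $K$ such that, for every $n\ge r$ and every policy, some distribution on $\{0,1\}^K$ with covariance rank at most $r$ and $w>0$ gives
\[
R_n\gtrsim n\Delta_{\max}+\varphi(r)^{1/4}\,w\sqrt n.
\]
\end{theorem}

\section{Conclusion}

In general norms, not knowing the covariance costs a polynomial factor, which is given by \eqref{eq:main}. Median-of-means pays no more than this factor if its number of blocks is selected from the data. Symmetry removes the factor once the sample size is of the order of $r+\log(1/\delta)$.

The formula is sharp in the rank and in the worst case over norms; a particular norm may have a smaller price. In terms of the ambient dimension alone, we have only located the large-sample exponent between $1/6$ and $1/4$. We have not determined the price under symmetry for $n\ll r$, and we make no claim of computational efficiency.

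\newpage
\appendix
\begin{center}{\LARGE\textsc{Supplementary Material}}\end{center}

\section{Proof of Lemma \ref{lem:del}}

Deleting points to control the empirical covariance is a standard device in robust estimation \citep{dkp}. We do it with the barrier potential of \citet{bss}, used sequentially as in \citet{sv} and \citet{cmp}. A self-normalized exponential inequality, of the type studied by \citet{delyon}, then saves the logarithm in $\varphi$.

Write $\Sigma=QQ^\top$ with $Q\in\RR^{d\times r}$. Almost surely $X_i-\mu=\sqrt n\,QY_i$, where the $Y_i\in\RR^r$ are i.i.d., centered, and $\EE Y_iY_i^\top=I/n$. We have $\|Qy\|\le\sigma|y|$ for all $y$, and $\EE\|Qg\|=w$ for a standard Gaussian $g\in\RR^r$. Let $\EE_{i-1}$ denote expectation given $Y_1,\dots,Y_{i-1}$.

\paragraph{The deletion rule.} Put $W_0=uI$ and define recursively
\[
H_i=W_{i-1}+\frac2nI,\qquad \chi_i=\BI\big(Y_i^\top H_i^{-1}Y_i\le1/2\big),\qquad W_i=H_i-\chi_iY_iY_i^\top.
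\]
Since $W_i\succeq H_i/2$, all these matrices are positive definite. In particular, $W_n\succ0$ gives
\begin{equation}\label{eq:V}
\sum_{i=1}^n\chi_iY_iY_i^\top\preceq(u+2)I.
\end{equation}
By the Sherman--Morrison formula, $\tr W_i^{-1}\le\tr H_i^{-1}+2Y_i^\top H_i^{-2}Y_i$. Therefore
\[
\EE_{i-1}\tr W_i^{-1}\le\tr H_i^{-1}+\frac2n\tr H_i^{-2}\le\tr W_{i-1}^{-1}.
\]
The last step applies $1/h+s/h^2\le1/(h-s)$, with $s=2/n$, to each eigenvalue $h$ of $H_i$. Consequently $\EE\tr H_i^{-1}\le\EE\tr W_{i-1}^{-1}\le r/u$.

Let $q_i=\EE_{i-1}(1-\chi_i)$. Markov's inequality gives $q_i\le(2/n)\tr H_i^{-1}$. Hence $\EE\sum_iq_i\le2r/u$, which is the first claim.

Now decompose $\sum_is_i\chi_iY_i=M+U$, where $U=\sum_is_i\EE_{i-1}[\chi_iY_i]$.

\paragraph{The predictable part.} Since $Y_i$ is centered, $\EE_{i-1}[\chi_iY_i]=-\EE_{i-1}[(1-\chi_i)Y_i]$. By the Cauchy--Schwarz inequality, the inner product of this vector with any unit vector is at most $\sqrt{q_i/n}$. Thus $|U|\le\sum_i\sqrt{q_i/n}\le(\sum_iq_i)^{1/2}$, and
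\begin{equation}\label{eq:U}
\EE\|QU\|\le\sigma\sqrt{2r/u}.
\end{equation}

\paragraph{The martingale part.} For $\kappa>1$ and all real $a$,
\begin{equation}\label{eq:exp}
\exp\Big(a-\frac{a^2}{4\log\kappa}\Big)\le1+a+\kappa a^2.
\end{equation}
For $a\le1$ this follows from $e^a\le1+a+a^2$. For $a>1$ it holds because the left side never exceeds $\kappa$.

Fix $\theta\in\RR^r$ and let $a_i=s_i\chi_i\ip\theta{Y_i}$, so that $\EE_{i-1}a_i^2\le|\theta|^2/n$. By \eqref{eq:exp},
\[
\EE_{i-1}\exp\Big(a_i-\frac{a_i^2}{4\log\kappa}\Big)\le\exp\Big(\EE_{i-1}a_i+\frac{\kappa|\theta|^2}n\Big).
\]
Iterating over $i$ yields
\[
\EE\exp\Big(\ip\theta M-\frac{\sum_ia_i^2}{4\log\kappa}\Big)\le e^{\kappa|\theta|^2}.
\]
By \eqref{eq:V}, $\sum_ia_i^2\le(u+2)|\theta|^2$. Take $\kappa=\sqrt{e+u}$. Then $\kappa\le\varphi(u)$ and $(u+2)/(4\log\kappa)\le\varphi(u)/2$, so
\[
\EE e^{\ip\theta M}\le e^{3\varphi(u)|\theta|^2/2}\qquad\text{for all }\theta\in\RR^r.
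\]
Theorem~\ref{aux:tal}(b), applied to the set $Q^\top T$, gives $\EE\|QM\|\le Cw\sqrt{\varphi(u)}$. Together with \eqref{eq:U}, this proves the lemma.\qed

\section{Proof of Theorem \ref{thm:unif}}

We count the deviating blocks by the usual symmetrization and contraction argument \citep{lm2,dl}. The deletion of Lemma~\ref{lem:del} is inserted between these two steps.

Let $b=\lfloor n/k\rfloor$, $N=kb\ge n/2$ and $Z_j=\bar X_j-\mu$. With $C_1$ to be chosen, put
\[
t=C_1\lambda\,\frac{\sigma\sqrt k+w\sqrt{\varphi(r/k)}}{\sqrt N},\qquad h(x)=\min\{1,(2x/t-1)_+\},
\]
and $F=\max_{v\in T}\sum_{j=1}^kh(\ip v{Z_j})$. The function $h$ is $(2/t)$-Lipschitz, and $\BI(x\ge t)\le h(x)\le\BI(x>t/2)$.

Suppose that $F<k/2$. Since $T=-T$, for each $v\in T$ fewer than $k/2$ of the values $\ip v{Z_j}$ are at least $t$, and fewer than $k/2$ are at most $-t$. Then $|m_k(v)-\ip v\mu|<t$ for all $v\in T$. It remains to bound $\PP(F\ge k/2)$.

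By Chebyshev's inequality and Lemma~\ref{aux:emp}(a),
\[
\EE F\le\frac{4k^2\sigma^2}{Nt^2}+2\,\EE\max_{v\in T}\sum_{j=1}^k\alpha_jh(\ip v{Z_j}),
\]
where the $\alpha_j$ are random signs independent of the sample. Apply Lemma~\ref{lem:del} to the $N$ observations in use, with $u=128\lambda r/k$. Let $\widetilde Z_j$ be the average of $\chi_i(X_i-\mu)$ over block $j$. The expected number of blocks with $\widetilde Z_j\ne Z_j$ is at most $2r/u$. Using $0\le h\le1$, and then Lemma~\ref{aux:emp}(b) conditionally on the sample, we obtain
\[
\EE\max_{v\in T}\sum_j\alpha_jh(\ip v{Z_j})\le\frac{2r}u+\frac2t\,\EE\Big\|\sum_j\alpha_j\widetilde Z_j\Big\|.
\]
Next, condition on the signs and give each observation the sign of its block. Lemma~\ref{lem:del}, with $\varphi(u)\le128\lambda\varphi(r/k)$ and $2r/u\le k$, yields
\[
\EE\Big\|\sum_j\alpha_j\widetilde Z_j\Big\|\le C_2\,\frac k{\sqrt N}\Big(w\sqrt{\lambda\varphi(r/k)}+\sigma\sqrt k\Big).
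\]
Altogether, if $C_1$ is large enough,
\[
\EE F\le k\Big(\frac4{C_1^2\lambda^2}+\frac1{32\lambda}+\frac{4C_2}{C_1\sqrt\lambda}\Big)\le\frac k{16\sqrt\lambda}.
\]
Lemma~\ref{aux:emp}(c) now gives $\PP(F\ge k/2)\le\big(e/(8\sqrt\lambda)\big)^{k/2}\le e^{-k/2}\lambda^{-k/4}$.\qed

\section{Proof of Theorem \ref{thm:adapt}}

The grid $\CK$ is nonempty, because $n\ge20L$ and $L\ge\log4$. For $k\in\CK$, let $E_k=\max_{v\in T}|m_k(v)-\ip v\mu|$, let $v_k$ attain this maximum, and define $E_k'$ likewise from the second half. Put $\beta_k=6\lambda\sigma\sqrt{k/n'}$. Consider the event on which, for every $k\in\CK$,
\begin{enumerate}
\item[(i)] $E_k$ and $E_k'$ obey the bound of Theorem~\ref{thm:unif} for sample size $n'$, and
\item[(ii)] $|m_k'(v_k)-\ip{v_k}\mu|\le\beta_k$.
\end{enumerate}
The vector $v_k$ is independent of the second half, so \eqref{eq:one} applies to (ii). The event therefore fails with probability at most
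\[
3\sum_{k\in\CK}e^{-k/2}\lambda^{-k/4}\le6\delta^4\lambda^{-2}\le\delta\lambda^{-2}.
\]
We work on this event. By (ii), $E_k\le D_k+\beta_k$. Comparing $\hmu_k$ with the candidate $a=\mu$ gives
\[
\|\hmu_k-\mu\|\le2E_k\le2D_k+2\beta_k.
\]
For $j\le k$ it follows that $\|\hmu_k-\hmu_j\|-2D_j\le2D_k+4\beta_k$. Hence $J(k)\le4(D_k+\beta_k)$.

The definition of $J$ also gives $\|\hmu_k-\hmu_j\|\le J(k)+J(j)$ for all $j,k\in\CK$. Since $J(\hat k)\le J(k)$, for every $k\in\CK$ we have
\[
\|\hmu-\mu\|\le2J(k)+\|\hmu_k-\mu\|\le10(D_k+\beta_k)\lesssim\lambda\,\frac{\sigma\sqrt k+w\sqrt{\varphi(r/k)}}{\sqrt n}.
\]
The last step uses $D_k\le E_k+E_k'$ and (i). Every real number in $[L,n]$ is within a universal factor of a point of $\CK$, so the probability bound follows.

To prove the inequality in \eqref{eq:B}, take
\[
k_*=\min\big\{n,\ L\sqrt{\varphi(r/L)}\big\}\in[L,n].
\]
Then $\sqrt{k_*}\le\sqrt L\,\varphi(r/L)^{1/4}$, and \eqref{eq:phi} gives
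\begin{equation}\label{eq:kstar}
\sqrt{\varphi(r/k_*)}\asymp\varphi(r/L)^{1/4}+\varphi(r/n)^{1/2}.
\end{equation}
This completes the proof.\qed

\section{Proof of Theorem \ref{thm:main}}\label{sec:lower}

The upper bound follows from Theorem~\ref{thm:adapt}, since $\varphi$ is increasing. (If $\Sigma=0$, Algorithm~\ref{alg:mom} returns $\mu$.) The lower bound rests on the following construction. The use of rare observations in it goes back to \citet{bs}; see also \citet{dllo}.

Let $p$ be a prime and let $\CC\subset\FF_p^m$ be a linear code of dimension $k$, where $1\le k\le4n$. Suppose that every nonzero codeword has at most $z$ zero coordinates, for an integer $1\le z\le m/2$. Thus distinct codewords agree in at most $z$ coordinates. Let $e_{i,a}$, for $i\in\{1,\dots,m\}$ and $a\in\FF_p$, be the standard basis of $\RR^{mp}$. Define
\[
v_c=\sum_{i=1}^me_{i,c_i}\quad(c\in\CC),\qquad \|x\|=\max\Big\{\|x\|_\infty,\ \max_{c\in\CC}|\ip{v_c}x|\Big\}.
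\]
Put $\rho=k/(4n)$. Let $P_c$ be the law of $X=\xi\,e_{I,c_I}$, where $I$ is uniform on $\{1,\dots,m\}$ and $\xi$ is an independent Bernoulli variable with mean $\rho$. The mean of $P_c$ is $\mu_c=\rho v_c/m$, and its covariance has rank at most $m$.

\begin{lemma}\label{lem:code}
This family has the following properties.
\begin{enumerate}
\item[(a)] $\ip{v_c}{\mu_c}=\rho$, and $0\le\ip{v_{c'}}{\mu_c}\le\rho/2$ for $c'\ne c$.
\item[(b)] If $c$ is uniform on $\CC$, then every possibly randomized guess of $c$ from $n$ observations of $P_c$ is wrong with probability at least $3/8$.
\item[(c)] For every $P_c$,
\[
\sigma\le\sqrt\rho\,\Big(\sqrt{1-\rho}+\sqrt{z/m}\Big),\qquad
w\le\sqrt\rho\,\bigg(\sqrt{1-\rho}+2z\sqrt{\frac{\log(em/z)}m}\bigg).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The inner product $\ip{v_{c'}}{v_c}$ is the number of coordinates where $c$ and $c'$ agree.

(b) Let $(\xi_t,I_t)_{t\le n}$ generate the sample. By Markov's inequality, $\sum_t\xi_t<k$ with probability at least $3/4$. Condition on all pairs $(\xi_t,I_t)$, on the symbols $c_{I_t}$ with $\xi_t=1$, and on the randomization. This determines the guess. Conditionally, $c$ is uniform on the codewords that satisfy $\sum_t\xi_t$ consistent linear equations. When $\sum_t\xi_t<k$ there are at least $p\ge2$ such codewords, so the guess is wrong with conditional probability at least $1/2$.

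(c) The variable $\ip{v_c}X=\xi$ has variance $\rho(1-\rho)$. Both $X$ and $G$ are supported on the coordinates $(i,c_i)$. On these coordinates, every other linear form in the definition of the norm equals $x\mapsto\sum_{i\in S}x_{i,c_i}$ for some $S$ with $|S|\le z$. Its variance is at most $\rho z/m$. This proves the bound on $\sigma$.

There are at most $(em/z)^z$ such sets $S$. The expected largest absolute value of $M$ centered Gaussian variables with variances at most $s^2$ is at most $s\sqrt{2\log(2M)}$. Therefore
\[
w\le\sqrt{\rho(1-\rho)}+\sqrt{\rho z/m}\,\sqrt{4z\log(em/z)}.\qedhere
\]
\end{proof}

By (a), the means $\mu_c$ are at mutual distance at least $\rho/2$. Apply (b) to the guess whose mean is nearest to $\hmu$. It follows that for every estimator there is a $c$ such that $\|\hmu-\mu_c\|\ge\rho/4$ with probability at least $3/8>\delta$ under $P_c$. Moreover, if $L\le z$, then (c), $L\ge1$ and $n\rho=k/4$ give
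\begin{equation}\label{eq:ratio}
\frac{\varepsilon_n(P_c,\delta)}{\rho/4}\le\frac8{\sqrt k}\bigg(2\sqrt{L(1-\rho)}+3z\sqrt{\frac{\log(em/z)}m}\bigg).
\end{equation}

We now choose
\[
k=\min\Big\{4n,\ \big\lceil L\sqrt{\varphi(r/L)}\,\big\rceil\Big\},
\]
so that $k\ge L$ and $k\asymp k_*$. By \eqref{eq:kstar}, it suffices to show that $\CA(n,r,\delta)\gtrsim\sqrt{\varphi(r/k)}$.

Suppose first that $r\ge2k$. Take $m=r$ and a prime $p\in[r,2r]$. Let $\CC$ be the Reed--Solomon code formed by the values of the polynomials of degree less than $k$ at $r$ distinct points of $\FF_p$. It has dimension $k$, and we may take $z=k$. By \eqref{eq:ratio},
\[
\frac1{\CA(n,r,\delta)}\le16\sqrt{\frac{L(1-\rho)}k}+24\sqrt{\frac{\log(er/k)}{r/k}}.
\]
The second term is $\lesssim\varphi(r/k)^{-1/2}$. If $k=4n$, then $\rho=1$ and the first term vanishes. Otherwise $k=\lceil L\sqrt{\varphi(r/L)}\,\rceil$, and the first term is at most $16\,\varphi(r/L)^{-1/4}\asymp\varphi(r/k)^{-1/2}$ by \eqref{eq:phi}.

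If $r<2k$, we only need $\CA(n,r,\delta)\gtrsim1$. Take $d=1$ and the laws $N(\pm t,1)$ with $t=\frac14\sqrt{L/n}$. By the Neyman--Pearson lemma, under one of them any estimator errs by at least $t$ with probability at least $1-\Phi(\sqrt L/4)>e^{-L}$, where $\Phi$ is the standard normal distribution function. Since $\varepsilon_n\le2\sqrt{L/n}$ for these laws, $\CA(n,r,\delta)\ge1/8$.\qed

\section{Proof of Corollary \ref{cor:dim}}

Choose a prime $p\in[d^{1/3}/2,\,d^{1/3}]$ and put
\[
z=\lfloor p/\log p\rfloor,\qquad m=\lfloor zp/8\rfloor,\qquad k=\lfloor z/(2\log p)\rfloor.
\]
For large $d$ we have $2\le z\le m/2$, $1\le k\le n$ and $mp\le d$.

We obtain a code by the Gilbert--Varshamov argument. A uniformly random linear map $\FF_p^k\to\FF_p^m$ sends each nonzero vector to a uniform one. That image has at least $z$ zeros with probability at most
\[
\binom mzp^{-z}\le(e/8)^z\le e^{-z}.
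\]
Since $p^ke^{-z}<1$, some linear map sends every nonzero vector to a word with fewer than $z$ zeros. This map is injective, and its image is a code of the kind required in Section~\ref{sec:lower}.

We have $z^2\log(em/z)/m\lesssim1$. Hence, with $L=\log4$, the right side of \eqref{eq:ratio} is $\lesssim k^{-1/2}\asymp d^{-1/6}\log d$. The code does not depend on $n$. Finally, add $d-mp$ coordinates on which all $P_c$ and $v_c$ vanish, and define the norm by the same formula.\qed

\section{Proof of Theorem \ref{thm:side}}

\paragraph{Chains.} Let $A$ be an affine subspace whose direction space $V$ has dimension at most $r$. The dual unit ball of $(V,\|\cdot\|)$ has a $1/2$-net with at most $5^{\dim V}$ elements. Extending them by the Hahn--Banach theorem, we obtain a set $S\subset T$ with
\[
|S|\le5^{\dim V},\qquad \|x\|\le2\max_{v\in S}|\ip vx|\quad(x\in V).
\]
Let $s_0$ be the least integer with $2^{s_0}\ge L$. Let $s_1$ be the least integer $s\ge s_0$ with $2^{2^s}\ge|S|$. Then $2^{s_1}\le5(r+L)$.

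A {\em chain} is a family of maps $\pi_s:S\to S$, for $s_0\le s\le s_1$, such that $|\pi_s(S)|\le2^{2^s}$ and $\pi_{s_1}$ is the identity. Put $\pi_{s_0-1}=0$. The {\em links} of level $s$ are the vectors $g_s(v)=\pi_s(v)-\pi_{s-1}(v)$. There are at most $4^{2^s}$ of them, and $v=\sum_sg_s(v)$. For a function $q\ge0$ on $\RR^d$, define
\[
\cost_q(\pi)=\max_{v\in S}\sum_{s=s_0}^{s_1}2^{s/2}q(g_s(v)).
\]
For $s<s_1$, let $\pi_s$ be a nearest point map onto the set $S_s$ of Theorem~\ref{aux:tal}(a). The first link contributes at most $\sigma\sqrt{2L}$, and the others are bounded by the triangle inequality. Hence
\begin{equation}\label{eq:cost}
\min_\pi\cost_{\sigma(\cdot)}(\pi)\lesssim w+\sigma\sqrt L.
\end{equation}

Now fix a chain and suppose that $\mu\in A$. Suppose also that, for each link $g$ of level $s$, we have an estimate of $\ip g\mu$ whose error exceeds $\eta\,2^{s/2}q(g)$ with probability at most $3e^{-6\cdot2^s}$. The total failure probability is then at most
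\[
\sum_{s\ge s_0}3\cdot4^{2^s}e^{-6\cdot2^s}\le6\delta^4\le\delta/2.
\]
Let $\widehat m(v)$ be the sum of the estimates along the links of $v$. Let $\hmu$ minimize $\max_{v\in S}|\widehat m(v)-\ip va|$ over $a\in A$. Comparison with $a=\mu$ shows that, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:chain}
\|\hmu-\mu\|\le4\eta\,\cost_q(\pi).
\end{equation}

\paragraph{Part (a).} Take $A=X_1+\range\Sigma$, which equals $\mu+\range\Sigma$ almost surely. Use $q=\sigma(\cdot)$ and a chain of least cost. Estimate each link of level $s$ by MoM with $9\cdot2^s\le n$ blocks. By \eqref{eq:one} we may take $\eta=18/\sqrt n$. The claim follows from \eqref{eq:cost} and \eqref{eq:chain}.

\paragraph{Part (b).} Split the sample into halves of size $N=\lfloor n/2\rfloor$. Let $A$ be the affine hull of the first half. Let $\hat q(g)$ be the length of a shortest closed interval that contains at least $3N/4$ of the values $\ip g{X_i}$ from the first half. Among the finitely many chains, let $\pi$ minimize $\cost_{\hat q}$.

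By Lemma~\ref{aux:vc}, with probability at least $1-\delta/2$ the empirical measure of the first half differs from $P$ by at most $1/8$ on every slab. Condition on such a first half. By A\ref{a:sym}, a slab of probability greater than $1/2$ meets its reflection about $\mu$, and so it contains $\mu$ by convexity. We obtain three facts.
\begin{enumerate}
\item Every hyperplane containing $A$ has probability at least $7/8$. Hence $\mu\in A$.
\item The slab that defines $\hat q(g)$ has probability at least $5/8$, so it contains $\mu$. Hence $P(|\ip g{X-\mu}|\le\hat q(g))\ge5/8$ for every $g$.
\item The slab $\{x:|\ip g{x-\mu}|\le3\sigma(g)\}$ has probability at least $8/9$, so its empirical measure exceeds $3/4$. Hence $\hat q(g)\le6\sigma(g)$ for every $g$.
\end{enumerate}
Estimate each link $g$ of level $s$ from the second half by Lemma~\ref{lem:huber} below, with $q=\hat q(g)$ and $x=6\cdot2^s$. We have $x<N/32$ if $C_0$ is large. By the first two facts, \eqref{eq:chain} holds with $\eta=14/\sqrt N$. Define
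\[
\widehat R=56\,\cost_{\hat q}(\pi)/\sqrt N.
\]
The third fact and \eqref{eq:cost} give $\widehat R\lesssim\varepsilon_n(P,\delta)$.\qed

\medskip
The last lemma is a standard bound for the estimator of \citet{huber}.

\begin{lemma}\label{lem:huber}
Let $\zeta_1,\dots,\zeta_N$ be i.i.d.\ and symmetric about $\theta$, with $\PP(|\zeta_1-\theta|\le q)\ge5/8$. There is an estimator $\hat\theta$, depending on $q$, such that for $0<x<N/32$,
\[
\PP\big(|\hat\theta-\theta|>4q\sqrt{2x/N}\,\big)\le3e^{-x}.
\]
\end{lemma}

\begin{proof}
By Hoeffding's inequality, more than $N/2$ observations lie within $q$ of $\theta$, except with probability at most $e^{-N/32}\le e^{-x}$. If $q=0$, the sample median then equals $\theta$.

If $q>0$, let $\psi(y)=\max\{-2q,\min\{y,2q\}\}$. Let $\hat\theta$ be a zero of the nonincreasing function $\Psi(a)=\sum_i\psi(\zeta_i-a)$. By symmetry and Hoeffding's inequality, $|\Psi(\theta)|\le2q\sqrt{2Nx}$, except with probability at most $2e^{-x}$. On the first event, $\Psi$ has slope at most $-N/2$ on $[\theta-q,\theta+q]$. On both events, every zero therefore lies within $4q\sqrt{2x/N}<q$ of $\theta$.
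\end{proof}

\section{Proof of Theorem \ref{thm:regret}}

For $t\ge28$, the gap of the arm chosen in round $t+1$ is at most twice the error of the estimate based on $t$ observations. Integrating the tail bound of Theorem~\ref{thm:adapt} and using $\sigma\lesssim w$, we get
\[
\EE\Delta_{I_{t+1}}\lesssim\frac w{\sqrt t}\Big(\varphi(r)^{1/4}+\varphi(r/t)^{1/2}\Big).
\]
For $n\ge r$,
\[
\sum_{t\le n}\sqrt{\varphi(r/t)/t}\lesssim\sum_{t\le r}\frac{\sqrt r}t+\sqrt n\lesssim\sqrt r\log(er)+\sqrt n\lesssim\varphi(r)^{1/4}\sqrt n.
\]
Summing over the rounds proves the upper bound.

For the converse, use the Reed--Solomon family of Section~\ref{sec:lower} with $m=r$ and $z=k=\lceil\sqrt{\varphi(r)}\,\rceil$. For $r\ge6$ we have $2k\le r\le n$. Index the arms by $\CC$, and let arm $c'$ have reward $\ip{v_{c'}}X\in\{0,1\}$. The reward vector is a linear image of $X$, so its covariance has rank at most $r$. It is not constant, because $0<\rho<1$.

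By Lemma~\ref{lem:code}(a), under $P_c$ the best arm is $c$ and all other gaps lie in $[\rho/2,\rho]$. Each action is a guess of $c$ from fewer than $n$ observations. Averaging over $c$ and applying Lemma~\ref{lem:code}(b), we find a $c$ with
\[
R_n\ge\frac3{16}\,n\rho=\frac{3k}{64}.
\]
In particular, $R_n\ge3n\Delta_{\max}/16$. Since $k^2\log(er/k)\lesssim r$, Lemma~\ref{lem:code}(c) gives $w\sqrt n\lesssim\sqrt{n\rho}\lesssim\sqrt k$. Hence also $R_n\gtrsim\sqrt k\,w\sqrt n\ge\varphi(r)^{1/4}w\sqrt n$.\qed

\section{Auxiliary Results}

We use the majorizing measure theorem and its sub-Gaussian comparison corollary; see \citet[Chapter 2]{tal} and \citet[Section 8.6]{ver}.

\begin{theorem}\label{aux:tal}
(a) Let $G\sim N(0,\Sigma)$ and let $S\subset\RR^d$ be finite. There are nonempty sets $S_s\subset S$ with $|S_s|\le2^{2^s}$ such that
\[
\max_{v\in S}\sum_{s\ge0}2^{s/2}\min_{v'\in S_s}\sigma(v-v')\le C\,\EE\max_{v\in S}\ip vG.
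\]
(b) Let $M\in\RR^r$ satisfy $\EE e^{\ip\theta M}\le e^{\tau^2|\theta|^2/2}$ for all $\theta$, and let $g\in\RR^r$ be standard Gaussian. For every bounded $S\subset\RR^r$,
\[
\EE\sup_{\theta\in S}\ip\theta M\le C\tau\,\EE\sup_{\theta\in S}\ip\theta g.
\]
\end{theorem}

The next three statements are symmetrization, contraction, and the Poisson tail bound for self-bounding functions \citep[Section 11.3 and Theorem 6.12]{blm}.

\begin{lemma}\label{aux:emp}
Let $Z_1,\dots,Z_k$ be independent, let $\alpha_1,\dots,\alpha_k$ be random signs independent of them, and let $\mathcal F$ be a separable class of $[0,1]$-valued functions. Put $F=\sup_{f\in\mathcal F}\sum_jf(Z_j)$.
\begin{enumerate}
\item[(a)] $\EE F\le\sup_f\sum_j\EE f(Z_j)+2\,\EE\sup_f\sum_j\alpha_jf(Z_j)$.
\item[(b)] If $h$ is $\ell$-Lipschitz with $h(0)=0$, and $S\subset\RR^k$ is bounded, then $\EE\sup_{x\in S}\sum_j\alpha_jh(x_j)\le\ell\,\EE\sup_{x\in S}\sum_j\alpha_jx_j$.
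\item[(c)] If $\EE F\le a\le x$, then $\PP(F\ge x)\le(ea/x)^x$.
\end{enumerate}
\end{lemma}

A {\em slab} is a set $\{x:a\le\ip gx\le b\}$ with $a\le b$. Slabs restricted to an affine space of dimension $r\ge1$ have VC dimension $O(r)$. The uniform law of large numbers for VC classes \citep[Section 8.3]{ver} and the bounded differences inequality give the following.

\begin{lemma}\label{aux:vc}
Let $P$ be supported on an affine space of dimension $r$, and let $P_N$ be the empirical measure of $N\ge C(r+L)$ independent observations. With probability at least $1-\delta/2$, every slab $H$ satisfies $|P_N(H)-P(H)|\le1/8$.
\end{lemma}

\end{document}
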